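# A General Hardness Theorem for Edge Deletion and a Dichotomy for Combinatorial Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Froese, van Bevern, Niedermeier, and Sorge showed that one can find, in polynomial time, a largest set of dimensions in which the $L_\infty$-threshold graph of a data set is a cluster graph. We show that cluster graphs are unique in this respect. Among the properties preserved by deleting and duplicating points, every other nontrivial one makes the selection problem NP-hard. This follows from our main result, an edge analogue of the Lewis–Yannakakis theorem for dense classes. Edge deletion is NP-hard for *every* hereditary graph class that omits some graph and contains arbitrarily large cliques, or arbitrarily large complete bipartite graphs, together with arbitrarily many isolated vertices. For example, edge completion is NP-hard for every class of intersection graphs that contains the three-vertex path and omits some graph. Hardness is with respect to polynomial-time Turing reductions.

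## 1 Introduction

Combinatorial feature selection asks for a subset of the dimensions of a data set in which the data have a prescribed structure [8]. Most problems of this kind are NP-hard. Froese et al. [12] found an exception. Join two points if their $L_\infty$-distance in the selected dimensions is at most $r$, and require the resulting graph to be a *cluster graph*, that is, a disjoint union of cliques. Then the number of selected dimensions can be maximized in polynomial time.

A disjoint union of cliques is a rigid model for data. One may want to allow overlapping clusters, bound the number of clusters, or look for a hierarchical or linear structure. In this work, we determine which of these targets remain tractable. For a graph class $\Pi$, consider the following problem.

> $L_\infty$-Hidden $\Pi$ Graph
> **Input:** Points $x_1,\dots,x_n\in\Sigma^d$ with $\Sigma\subseteq\mathbb Q$, a radius $r\in\mathbb Q_0^+$, and $k\in\mathbb N$.
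> **Question:** Is there a set $K$ of at least $k$ dimensions with $G_K\in\Pi$?

Here $G_K$ has vertices $1,\dots,n$, and $i\ne j$ are adjacent if $x_i$ and $x_j$ differ by at most $r$ in every dimension of $K$.

Discarding dimensions can only add edges. If each dimension separates a single pair of points, and different dimensions separate different pairs, we obtain $\Pi$-Completion: add the fewest edges to a graph so that it belongs to $\Pi$. Passing to complement graphs gives the following classical problem.

> $\Gamma$-Edge Deletion
> **Input:** A graph $H$ and $k\in\mathbb N$.
> **Question:** Can one obtain a graph in $\Gamma$ by deleting at most $k$ edges of $H$?

Lewis and Yannakakis [20] proved that *vertex* deletion is NP-hard for every nontrivial hereditary class. Yannakakis [28] asked for similarly general results on edge deletion, but hereditary classes have mostly been treated one at a time [9, 24]. We answer the feature selection question by proving such a general result.

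**Preliminaries.** Let $[n]:=\{1,\dots,n\}$. A graph class is *hereditary* if it is closed under vertex deletion, and *proper* if it omits some graph. We write $G+tK_1$ for $G$ with $t$ additional isolated vertices. A hereditary class is *dense* if, for every $t$, it contains a graph that has $t$ isolated vertices and a not necessarily induced subgraph $K_{t,t}$. By Ramsey's theorem, this means that it contains $K_t+tK_1$ for all $t$, or $K_{t,t}+tK_1$ for all $t$. A class is *duplication-closed* if it is closed under adding a vertex that is adjacent exactly to an existing vertex and its neighbors.

A dense class $\Gamma$ contains all edgeless graphs. Hence the maximum number $\operatorname{ex}(H)$ of edges in a spanning subgraph of $H$ that belongs to $\Gamma$ is well defined. Computing it is equivalent to $\Gamma$-Edge Deletion. Throughout, *NP-hard* refers to deterministic polynomial-time Turing reductions. The class is fixed, and constants may depend on it. We do not assume that it has finitely many forbidden induced subgraphs, or even that it is decidable.

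**Our contributions.** We prove that $\Gamma$-Edge Deletion is NP-hard for every proper dense hereditary class $\Gamma$ (Theorem 1). The main step is a reduction that never identifies an optimal solution. It compares the unknown optimum of a symmetric graph with the unknown optimum of a slightly altered one.

For hereditary duplication-closed classes, we derive two complete classifications (Theorem 8). Feature selection is NP-hard except for cluster graphs and two trivial classes. Completion is NP-hard unless the class consists of cluster graphs or contains all graphs.

## 2 Edge Deletion

The closest earlier result is due to Alon, Shapira, and Sudakov [3]. They proved hardness, even of additive approximation, for proper classes that contain all bipartite graphs and are closed under deleting both vertices and edges. Alon and Stav [4] obtained related results for editing to several families of hereditary classes. Other general results concern a single forbidden induced subgraph [5], a single forbidden subgraph [14, 15], or forbidden minors [6]. The next theorem requires no closure under edge deletion, and it allows any set of forbidden induced subgraphs that leaves the class dense.

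**Theorem 1.** *$\Gamma$-Edge Deletion is NP-hard for every proper dense hereditary class $\Gamma$.*

Neither part of the definition of density can be dropped. Forests allow isolated vertices but no $K_{2,2}$, and edge deletion to forests is easy. Complete multipartite graphs include every $K_{t,t}$ but not $K_2+K_1$. Edge deletion to them is also easy, since it amounts to completing each component of the complement graph to a clique. The statement also fails for edge *editing*, which is polynomial-time solvable for split graphs [16].

The Kővári–Sós–Turán theorem [19] and complementation, respectively, give the following consequences.

**Corollary 2.** *Let $\Pi$ be a proper hereditary class.*

*i) If $\Pi$ is closed under adding isolated vertices, then $\Pi$-Edge Deletion is NP-hard, or there is a $\delta>0$ such that the $n$-vertex graphs in $\Pi$ have $O(n^{2-\delta})$ edges.*

*ii) If $\Pi$ contains the complements of all graphs $K_t+tK_1$, or the complements of all graphs $K_{t,t}+tK_1$, then $\Pi$-Completion is NP-hard.*

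The proof of Theorem 1 has three cases. Sections 2.1 and 2.2 treat classes containing all graphs $K_{t,t}+tK_1$, according to whether they omit a bipartite graph. Section 2.3 treats the remaining classes.

### 2.1 Classes Omitting a Bipartite Graph: Comparing Two Optima

This is the main case. It includes the maximum edge biclique problem [25] and edge deletion to chain graphs, which underlies the hardness of minimum fill-in [27].

**Proposition 3.** *If a hereditary class $\Gamma$ contains all graphs $K_{t,t}+tK_1$ and omits a bipartite graph, then $\Gamma$-Edge Deletion is NP-hard.*

The difficulty is that bicliques with isolated vertices are the only graphs known to lie in $\Gamma$, while an optimal solution may be much larger than any biclique. One could try to absorb this difference using strong inapproximability of bicliques, but the result of Manurangsi [23] assumes the Small Set Expansion Hypothesis. We instead transform optimal solutions of one instance into solutions of another, using only heredity.

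We need three standard facts on set families. The *traces* of a family on a set are the intersections of its members with that set.

- **(F1)** A family of VC-dimension at most $D$ has at most $(m+1)^D$ traces on any $m$ points (Sauer–Shelah lemma).
- **(F2)** Suppose that a family of subsets of a finite set $\Omega$ has at most $g$ traces on any set of at most $2M$ points, and let $\tau M\ge8$. With probability at least $1-2g\cdot2^{-\tau M/2}$, a sample of $M$ independent uniform points meets every member of size at least $\tau|\Omega|$ [7, 18].
- **(F3)** For all $D$ and $\eta>0$, there is a $J_0$ such that every family of subsets of $[n]$ of VC-dimension at most $D$ can be partitioned into at most $J_0$ classes, within which all symmetric differences have size at most $\eta n$ [17].

We first derive the gap problem from which we reduce. Lists may contain repeated entries, and fractions of a list count multiplicities.

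**Lemma 4.** *For all positive integers $D,h$ and all $\varepsilon\in(0,1)$, there is an $s$ such that the following task is NP-hard. Given a set $U$ and two equally long nonempty lists $\mathcal P,\mathcal Q$ of subsets of $U$, each subset of size at most $s$, distinguish between these cases.*

*(Yes) Some $T\subseteq U$ is disjoint from at least a $(1-\varepsilon)$-fraction of the sets in $\mathcal P$, and shares at least $h$ elements with each of at least a $(1-\varepsilon)$-fraction of the sets in $\mathcal Q$.*

*(No) For every family $\mathcal F\subseteq2^U$ of VC-dimension at most $D$, at least a $(1-\varepsilon)$-fraction of the sets $C\in\mathcal P$ have the following property: every $N\in\mathcal F$ that is disjoint from $C$ meets at most an $\varepsilon$-fraction of the sets in $\mathcal Q$.*

*Proof.* We reduce from the following problem.

> Label Cover
> **Input:** A graph $(V,E)$ of maximum degree at most $R$ and, for each edge $e$ with a fixed order of its endpoints, a relation $\rho_e\subseteq[R]^2$.
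> **Task:** Label the vertices with elements of $[R]$ so as to satisfy as many relations as possible.

The PCP theorem and parallel repetition give an $\alpha>0$ with the following property [10, 26]. For every $R=7^u$ with $u\ge1$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $R^{-\alpha}$-fraction of the edges. We fix $R$ sufficiently large in terms of $D,h,\varepsilon$. By taking disjoint copies, we may assume $|E|\ge h^2/\varepsilon$.

Let $U:=\{(e,a,a')\mid e\in E,\ (a,a')\in\rho_e\}$. Let $Y_e$ be the set of triples belonging to the edge $e$. Let $X_{v,a}$ be the set of triples that assign label $a$ to vertex $v$. All these sets have size at most $R^2$. Put
$$\Omega:=\{(e,v,a)\mid e\in E,\ v\in e,\ a\in[R]\},\qquad M:=\lfloor\varepsilon R\rfloor,$$
and write $X_\omega:=X_{v,a}$ for $\omega=(e,v,a)$.

The list $\mathcal P$ contains $X_{\omega_1}\cup\dots\cup X_{\omega_M}$ for every tuple in $\Omega^M$. The list $\mathcal Q$ contains $Y_{e_1}\cup\dots\cup Y_{e_h}$ for every tuple in $E^h$. We repeat both lists so that their lengths agree and set $s:=(M+h)R^2$. The construction takes polynomial time.

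For $N\subseteq U$, let $x(N)$ be the fraction of $\omega\in\Omega$ with $X_\omega\cap N\neq\emptyset$. Let $y(N)$ be the fraction of edges $e$ with $Y_e\cap N\ne\emptyset$.

Suppose that some labeling satisfies all edges, and let $T$ consist of the triples that agree with it. Then $x(T)=1/R$, so $T$ meets at most a fraction $M/R\le\varepsilon$ of $\mathcal P$. Moreover, $h$ random edges are distinct with probability at least $1-h^2/|E|\ge1-\varepsilon$, and each contributes one element of $T$. Hence (Yes) holds.

Now suppose that no labeling satisfies more than an $R^{-\alpha}$-fraction of the edges. Let $\tau:=R^{\alpha/8-1}$ and consider any $N$ with $x(N)<\tau$. We apply the usual list-decoding argument to the sets $L_v:=\{a\mid X_{v,a}\cap N\neq\emptyset\}$.

For a random endpoint $v$ of a random edge, the expectation of $|L_v|$ is $R\,x(N)<R^{\alpha/8}$. Thus at most a $2R^{-\alpha/8}$-fraction of the edges have an endpoint with $|L_v|>R^{\alpha/4}$. Label each vertex $v$ uniformly at random from $L_v$, or arbitrarily if $L_v$ is empty. Every other edge with $Y_e\cap N\neq\emptyset$ is satisfied with probability at least $R^{-\alpha/2}$. For large $R$, this gives
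$$y(N)\le2R^{-\alpha/8}+R^{\alpha/2}R^{-\alpha}\le\varepsilon/h.$$
Hence $N$ meets at most an $\varepsilon$-fraction of $\mathcal Q$.

Finally, let $\mathcal F$ have VC-dimension at most $D$. By (F1), the sets $\{\omega\mid X_\omega\cap N\ne\emptyset\}$ with $N\in\mathcal F$ have at most $(2MR^2+1)^D$ traces on any $2M$ points of $\Omega$. For large $R$, we have $\tau M\ge\varepsilon R^{\alpha/8}/2\ge8$. By (F2), the fraction of sets in $\mathcal P$ that miss some $N\in\mathcal F$ with $x(N)\ge\tau$ is at most
$$2(2MR^2+1)^D\cdot2^{-\varepsilon R^{\alpha/8}/4},$$
which is at most $\varepsilon$ for large $R$. Hence (No) holds. □

We now turn this gap into a difference between two values of $\operatorname{ex}$.

*Proof (Proposition 3).* Let $F\notin\Gamma$ be bipartite with sides $F_1,F_2$, and let $D:=|V(F)|$. If $G\in\Gamma$ has bipartition $(A,B)$, then the family $\{N_G(b)\mid b\in B\}$ has VC-dimension at most $D$. Indeed, suppose that $D$ vertices of $A$ are shattered, and identify them with $V(F)$. For each $y\in F_2$, choose a vertex of $B$ with trace $N_F(y)\cup\{y\}$. These vertices are distinct, and together with $F_1$ they induce $F$, a contradiction.

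*Constants.* We fix the following, in this order.

1. An integer $z\ge16$ with $2(2z+1)^D2^{-z/4}\le\varepsilon$, where $\varepsilon:=1/(128z)$.
2. An integer $h\ge8/\varepsilon$ with $2(2h+1)^D2^{-\varepsilon h/2}\le\varepsilon$.
3. The number $s$ given by Lemma 4 for $D,h,\varepsilon$.
4. The number $J_0$ given by (F3) for $D$ and $\eta:=\varepsilon/(2s)$, and $J:=\lceil J_0/\varepsilon\rceil$.

*Construction.* Let $(U,\mathcal P,\mathcal Q)$ be an instance from Lemma 4 with lists of length $m$. We may assume $U\ne\emptyset$. Put
$$n:=2z(J|U|)^2,\qquad A:=[n],\qquad q:=Jmn^z.$$
A *probe with set* $C\subseteq A$ is a vertex whose neighborhood is $A\setminus C$. All our instances consist of the independent set $A$, probes, and isolated vertices. In any subgraph, the neighborhood of a probe is disjoint from its set.

A *layer* consists of $q$ probes: for each tuple in $A^z$, it has $Jm$ probes whose set consists of the entries of the tuple. The *stock* consists of $q$ probes with set $C$ for each $C\subseteq A$ of size at most $s$. Let $\sigma\le(n+1)^s$ be the number of these sets.

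For $i\ge0$, the graph $H_i$ consists of $A$, the stock, $i$ layers, and $2qi$ isolated vertices. Every permutation of $A$ extends to an automorphism of $H_i$.

Given a map $\varphi\colon[J]\times U\to A$, write $\varphi(j,C):=\{\varphi(j,u)\mid u\in C\}$. The collection $\mathcal P_\varphi$ has $J$ *parts*. Part $j$ contains $n^z$ probes with set $\varphi(j,C)$ for every entry $C$ of $\mathcal P$. Define $\mathcal Q_\varphi$ in the same way. Both collections have $q$ probes, and the stock contains a copy of $\mathcal Q_\varphi$.

For injective $\varphi$, obtain $H_i'$ from $H_i$ by removing $\mathcal Q_\varphi$ from the stock, adding $\mathcal P_\varphi$, and adding $q$ isolated vertices. By the symmetry of $H_i$, *the isomorphism type of $H_i'$ does not depend on $\varphi$*.

*Claim 1. Some $i<8z\sigma$ satisfies $\operatorname{ex}(H_{i+1})\ge\operatorname{ex}(H_i)+16\varepsilon qn$.*

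Fix $n/(2z)$ vertices of $A$. At least half of the probes of each layer are adjacent to all of them. A biclique with isolated vertices belongs to $\Gamma$, so $\operatorname{ex}(H_i)\ge iqn/(4z)$. In particular, $\operatorname{ex}(H_{8z\sigma})\ge2\sigma qn$, while $\operatorname{ex}(H_0)\le\sigma qn$. One of the $8z\sigma$ increments is therefore at least $qn/(8z)=16\varepsilon qn$.

*Claim 2. In case (No), $\operatorname{ex}(H_i')\le\operatorname{ex}(H_i)+2\varepsilon qn$ for all $i$.*

Fix an injective $\varphi$ and an optimal subgraph $G\in\Gamma$ of $H_i'$. For each $j$, match part $j$ of $\mathcal P_\varphi$ to part $j$ of $\mathcal Q_\varphi$ by a uniformly random bijection. A probe $b\in\mathcal P_\varphi$ *fails* if $N_G(b)$ meets the set of its partner.

For fixed $j$, the sets $\{u\in U\mid\varphi(j,u)\in N_G(b)\}$ with $b\notin A$ form a family of VC-dimension at most $D$. By (No), all but an $\varepsilon$-fraction of the probes in part $j$ fail with probability at most $\varepsilon$. We can thus fix the bijections so that at most $2\varepsilon q$ probes fail.

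Rename each probe of $\mathcal P_\varphi$ that does not fail as its partner. Delete each failing probe, and rename one of the $q$ additional isolated vertices as its partner. Delete the unused additional isolated vertices. Up to renaming, the result is an induced subgraph of $G$, so it lies in $\Gamma$. It is also a spanning subgraph of $H_i$, and we have lost at most $2\varepsilon qn$ edges.

*Claim 3. In case (Yes), $\operatorname{ex}(H_i')\ge\operatorname{ex}(H_{i+1})-13\varepsilon qn$ for all $i$.*

Let $T$ be as in (Yes), and let $G\in\Gamma$ be an optimal subgraph of $H_{i+1}$. We choose $\varphi$ to suit $G$.

Consider the $q$ probes of the last layer, and call such a probe *large* if it has more than $n/2$ neighbors in $G$. By (F1), (F2), and the choice of $z$, all but an $\varepsilon$-fraction of the tuples in $A^z$ meet every set $N_G(b)$, $b\notin A$, of size at least $n/2$. Hence at most $\varepsilon q$ probes are large.

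Sort the probes of the layer by the class of their neighborhood in (F3), and cut the sorted list into $J$ groups of $q/J$ probes. At most $J_0\le\varepsilon J$ groups meet more than one class. Call group $j$ *regular* if it lies within one class and contains a probe $b_j$ that is not large. The other groups contain at most $2\varepsilon q$ probes in total.

Set $Z_j:=A\setminus N_G(b_j)$ if group $j$ is regular, and $Z_j:=A$ otherwise. Then $|Z_j|\ge n/2$. Moreover, every probe $b$ of a regular group $j$ satisfies
$$|N_G(b)\cap Z_j|\le\eta n\le(\varepsilon/s)|Z_j|.\tag{1}$$

Match group $j$ arbitrarily to the $q/J$ positions in part $j$ of $\mathcal P_\varphi$. This assigns an entry of $\mathcal P$ to each probe of the layer, before $\varphi$ is chosen. Now choose all values $\varphi(j,u)$ independently: uniformly from $A$ if $u\in T$, and uniformly from $Z_j$ otherwise. We count two kinds of bad events.

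- A probe $b$ of group $j$ with assigned entry $C$ *fails* if $N_G(b)$ meets $\varphi(j,C)$. If the group is regular and $C\cap T=\emptyset$, then (1) and $|C|\le s$ bound the probability of this by $\varepsilon$. At most $\varepsilon q$ probes have an entry that meets $T$. The expected number of failing probes is therefore at most $2\varepsilon q+\varepsilon q+\varepsilon q$.
- A probe of $\mathcal Q_\varphi$ is *expensive* if its set misses some $N_G(b)$, $b\notin A$, of size at least $\varepsilon n$. If its entry in $\mathcal Q$ contains $h$ elements of $T$, then its set includes $h$ independent uniform points of $A$. By (F1), (F2), and the choice of $h$, it is then expensive with probability at most $\varepsilon$. The expected number of expensive probes is therefore at most $2\varepsilon q$.

Two given values of $\varphi$ coincide with probability at most $2/n$. Thus $\varphi$ is injective with probability at least $1-(J|U|)^2/n\ge1/2$. It follows that some injective $\varphi$ has at most $12\varepsilon q$ failing and expensive probes together. Fix this $\varphi$.

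Delete from $G$ a copy of $\mathcal Q_\varphi$ in the stock, and delete the failing probes. Rename the remaining probes of the last layer as their partners in $\mathcal P_\varphi$. Of the $2q$ isolated vertices by which $H_{i+1}$ exceeds $H_i$, keep $q$ as the additional isolated vertices of $H_i'$. Use the others to represent the partners of the failing probes, and delete those left over.

Up to renaming, the result is an induced subgraph of $G$ and a spanning subgraph of $H_i'$. Failing and expensive probes account for at most $12\varepsilon qn$ lost edges. Each other deleted probe belongs to $\mathcal Q_\varphi$ and had fewer than $\varepsilon n$ neighbors in $G$. This proves Claim 3.

The reduction computes $\operatorname{ex}(H_i)$ and $\operatorname{ex}(H_i')$ for all $i<8z\sigma$. These are polynomially many graphs of polynomial size. It accepts if $\operatorname{ex}(H_i')-\operatorname{ex}(H_i)>2\varepsilon qn$ for some $i$. In case (No), it rejects by Claim 2. In case (Yes), Claims 1 and 3 give an index at which the difference is at least $3\varepsilon qn$. □

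### 2.2 Classes Containing All Bipartite Graphs

Here the VC-dimension is unbounded, but we know many more members of $\Gamma$. We use pseudorandom blow-ups, as Alon, Shapira, and Sudakov [3] do. We also use the idea that, inside a random host graph, many copies of a graph force an induced copy; see Alon, Krivelevich, and Samotij [2].

**Proposition 5.** *If a proper hereditary class $\Gamma$ contains all bipartite graphs, then $\Gamma$-Edge Deletion is NP-hard.*

For a graph $X$ with edge weights $w$, let $\kappa_c(X)$ be the maximum weight of a $K_{c+1}$-free subgraph. We need hard instances in which this maximum is attained by a $c$-colorable subgraph.

**Lemma 6.** *Fix $c\ge2$. Given a cubic graph $Y$, one can construct in polynomial time a graph $X$ with $O(|V(Y)|)$ vertices, bounded degree, and edge weights in $\{1,3,6,24\}$ such that*
$$\kappa_c(X)=w(X)-9|V(Y)|-|E(Y)|+\operatorname{maxcut}(Y).$$
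*This value is attained by a $c$-colorable subgraph.*

*Proof.* Start with $Y$, giving all its edges weight 1. For each $e\in E(Y)$, add vertices $e^1,\dots,e^c$, where $e^i$ has *color* $i$. For $v\in V(Y)$, let $B_v:=\{e^i\mid v\in e,\ i\in[c]\}$. Join two vertices of different colors by an edge of weight 24 if they lie in a common set $B_v$. Join $v$ to each $e^i\in B_v$, with weight 3 if $i\le2$ and weight 6 otherwise.

Given a cut $\chi\colon V(Y)\to\{1,2\}$, delete the uncut edges of $Y$ and, for each $v$, its three edges to the vertices of color $\chi(v)$ in $B_v$. The remaining graph is $c$-colorable. For a maximum cut, it has the stated weight.

Conversely, consider a set of deleted edges that destroys every $K_{c+1}$. Charge $v$ with the deleted weight between $v$ and $B_v$, plus half the deleted weight inside $B_v$. Each edge lies inside at most two sets $B_v$, so the total charge is at most the deleted weight outside $Y$.

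If an edge inside $B_v$ is deleted, then $v$ is charged at least 12. Otherwise, $B_v$ remains complete $c$-partite, and $v$ must lose all three edges to some color. Hence either $v$ is charged at least 12, or it is *tight*: no edge inside $B_v$ is deleted, and among its edges to $B_v$, it loses exactly those to one color $\chi(v)\in\{1,2\}$. A tight vertex is charged 9.

If $e=uv$ has tight endpoints with $\chi(u)=\chi(v)$, then $e$ is deleted. Otherwise $u$, $v$, and the vertices $e^i$ with $i\neq\chi(u)$ would form a $K_{c+1}$. Extend $\chi$ arbitrarily to a cut of $Y$. Every vertex that is not tight has a surplus charge of at least 3, which pays for its three edges in $Y$. The deleted weight is thus at least $9|V(Y)|$ plus the number of uncut edges. □

*Proof (Proposition 5).* Let $c\ge2$ be maximal such that $\Gamma$ contains all $c$-colorable graphs. Choose a $(c+1)$-colorable graph $F\notin\Gamma$. After adding isolated vertices, its $c+1$ color classes all have the same size $t$. Let $f:=(c+1)t$.

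Max Cut is APX-hard on cubic graphs [1]. Hence there is a $\beta>0$ such that approximating $\operatorname{maxcut}(Y)$ for cubic $Y$ within additive error $\beta|V(Y)|$ is NP-hard. Let $X$ be the graph from Lemma 6. It suffices to approximate $\kappa_c(X)$ within this error.

For $g\colon[m]^2\to\mathbb R$, let
$$\|g\|:=m^{-2}\max_{S,S'\subseteq[m]}\Big|\sum_{(a,b)\in S\times S'}g(a,b)\Big|$$
be its cut norm. Fix a small constant $\eta>0$. The weak regularity lemma [11] gives a number $L=L(\eta)$ with the following property. The rows and the columns of every square 0/1-matrix can be partitioned into at most $L$ parts each, so that averaging the entries in every block changes the matrix by at most $\eta$ in cut norm.

Fix a constant $m\ge1/\eta$ and $m\times m$ 0/1-matrices $M_w$, for $w\in\{1,3,6,24\}$, with $\|M_w-w/48\|\le\eta/L^2$. For large $m$, random matrices have this property by the Chernoff and union bounds.

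Obtain $H$ from $X$ by replacing each vertex with an independent set of size $m$, and each edge of weight $w$ with the bipartite graph given by $M_w$. The blow-up of a $c$-colorable subgraph of $X$ is $c$-colorable, so Lemma 6 yields
$$48\operatorname{ex}(H)/m^2\ge\kappa_c(X)-48\eta|E(X)|.\tag{2}$$

For the converse, let $G\in\Gamma$ be an optimal subgraph of $H$. For an edge $xy$ of $X$ of weight $w$, let $G_{xy}\le M_w$ be the corresponding matrix of $G$. Average it over the blocks of a weak regularity partition, and then lower all entries exceeding $w/48$ to $w/48$. Call the result $g_{xy}$. By the choice of $M_w$, the lowering removes a total of at most $\eta m^2/L^2$ from each block. Hence
$$0\le g_{xy}\le w/48\le1/2\qquad\text{and}\qquad\|G_{xy}-g_{xy}\|\le2\eta.$$

Choose independent uniform elements $a_x\in[m]$ for $x\in V(X)$. For a $(c+1)$-clique $Z$ of $X$, let
$$\theta_Z:=\mathbb E\prod_{xy\subseteq Z}g_{xy}(a_x,a_y).$$
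We show that $\theta_Z$ is small. Sample $t$ vertices independently from each of the $c+1$ sets that replace the vertices of $Z$, and index the samples by the vertices of $F$, one color class per set. Consider the product of the $g$-values over all pairs of samples from different sets. Since all factors lie in $[0,1]$, applying Jensen's inequality once per set shows that its expectation is at least $\theta_Z^{\,t^{c+1}}$.

On the non-edges of $F$, replace the factor $g$ by $1-g$. This does not decrease the product, because $g\le1/2$. Next, replace $g$ by $G$ one factor at a time. When all samples except the two in this factor are fixed, the other factors form a product of two $[0,1]$-valued functions of one sample each. So each replacement changes the expectation by at most $2\eta$, and the total change is at most $f^2\eta$.

The final expectation is the probability that the samples have exactly the adjacencies of $F$. Since $G$ has no induced $F$, this requires two samples to coincide, which has probability at most $f^2/m\le f^2\eta$. Consequently,
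$$\theta_Z\le\theta:=(2f^2\eta)^{1/t^{c+1}}.$$

Now, given the elements $a_x$, keep each edge $xy$ of $X$ independently with probability $48g_{xy}(a_x,a_y)/w(xy)$. The expected weight of the kept edges is at least $48\operatorname{ex}(H)/m^2-96\eta|E(X)|$. Each $(c+1)$-clique survives with probability at most $48^{c^2}\theta$, and it can be destroyed at cost at most 24. If $X$ has $\nu$ such cliques, then
$$\kappa_c(X)\ge48\operatorname{ex}(H)/m^2-96\eta|E(X)|-24\cdot48^{c^2}\theta\nu.\tag{3}$$

Both $|E(X)|$ and $\nu$ are $O(|V(Y)|)$, with constants depending only on $c$. Also, $\theta\to0$ as $\eta\to0$. For sufficiently small $\eta$, inequalities (2) and (3) show that $48\operatorname{ex}(H)/m^2$ is within $\beta|V(Y)|$ of $\kappa_c(X)$. □

### 2.3 Classes Containing Large Cliques

The last case combines Ramsey's theorem with the inapproximability of Clique, in the spirit of Lund and Yannakakis [22]. The counting argument follows Kővári, Sós, and Turán [19]; Loh et al. [21] give related bounds for induced subgraphs.

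**Proposition 7.** *If a hereditary class $\Gamma$ contains all graphs $K_t+tK_1$ but omits $K_{s,s}+sK_1$ for some $s$, then $\Gamma$-Edge Deletion is NP-hard.*

*Proof.* Let $\varepsilon:=1/(5s^2)$. It is NP-hard to distinguish $n$-vertex graphs $Y$ with clique number at least $n^{1-\varepsilon}$ from those with clique number at most $n^\varepsilon$ [29]. Let $H:=Y+sK_1$. In the first case, $\operatorname{ex}(H)\ge n^{2-2\varepsilon}/4$ for large $n$.

In the second case, take an optimal subgraph of $H$ in $\Gamma$, and let $G$ be its restriction to $V(Y)$. Then $G$ has no induced $K_{s,s}$. By Ramsey's theorem, any $R:=(\lfloor n^\varepsilon\rfloor+1)^s$ vertices of $G$ contain an independent set of size $s$. Thus every independent set of size $s$ has fewer than $R$ common neighbors.

By double counting, the neighborhood of a vertex of degree $d\ge R$ contains at least $\binom ds/\binom Rs\ge(d/R)^s$ independent sets of size $s$. Therefore,
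$$\sum_{v}(\deg_G(v)/R)^s\le n+Rn^s\le2Rn^s.$$
By convexity, the average degree is at most $2R^2n^{1-1/s}$. Hence $\operatorname{ex}(H)\le4^sn^{2-1/s+2s\varepsilon}$. Since $2\varepsilon+2s\varepsilon<1/s$, the value $\operatorname{ex}(H)$ distinguishes the two cases for large $n$. □

*Proof (Theorem 1).* If $\Gamma$ contains all graphs $K_{t,t}+tK_1$, then Proposition 3 or Proposition 5 applies. Otherwise, density implies that $\Gamma$ contains all graphs $K_t+tK_1$, and Proposition 7 applies. □

## 3 Hidden $\Pi$ Graph

We return to feature selection. Deleting a data point deletes a vertex of $G_K$, and repeating a data point duplicates a vertex. The target properties preserved by both operations are therefore the hereditary duplication-closed classes. Froese et al. [12, Theorem 7] solved the case of cluster graphs. Theorem 1 lets us classify all such classes.

**Theorem 8.** *Let $\Pi$ be a hereditary duplication-closed class containing $K_1$.*

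*i) $L_\infty$-Hidden $\Pi$ Graph is polynomial-time solvable if $\Pi$ is the class of complete graphs, of cluster graphs, or of all graphs. Otherwise, it is NP-hard, even for $\Sigma=\{0,1,2\}$ and $r=1$.*

*ii) $\Pi$-Completion is polynomial-time solvable if $\Pi$ contains only cluster graphs or contains all graphs. Otherwise, it is NP-hard.*

*Proof.* Both problems are trivial for the class of all graphs, so let $\Pi$ be proper. A *dimension for the pair $uv$* gives value 0 to $u$, value 2 to $v$, and value 1 to all other points. For $r=1$, it separates this pair and no other.

Suppose first that $\Pi$ contains the three-vertex path $P_3$. Duplication turns its vertices into three cliques of size $t$, and the resulting graph is the complement of $K_{t,t}+tK_1$. By Corollary 2(ii), $\Pi$-Completion is NP-hard. Given a graph, create one point per vertex and one dimension for each non-edge. Discarding a set of dimensions adds exactly the corresponding edges. Thus $L_\infty$-Hidden $\Pi$ Graph is NP-hard as well.

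Now suppose that $P_3\notin\Pi$, so all members of $\Pi$ are cluster graphs. If a member has $\ell$ components, then heredity and duplication yield all cluster graphs with at most $\ell$ components. Hence $\Pi$ is the class of cluster graphs with at most $\ell$ components for some $\ell\in\{1,2,\dots,\infty\}$.

For $\ell=\infty$, an optimal completion turns each component into a clique. For finite $\ell$, a completion distributes the components among $\ell$ possibly empty cliques, and its number of edges depends only on their sizes. Dynamic programming over the components finds all of the at most $(n+1)^\ell$ attainable size vectors. This proves (ii).

For (i) with $\ell=1$, keep exactly the dimensions that separate no pair. For $\ell=\infty$, we recall the algorithm of Froese et al. [12]. Start with all dimensions. While $G_K$ has an induced path $xyz$, discard all dimensions that separate $x$ from $z$. Every solution contained in $K$ has the edges $xy$ and $yz$, hence also $xz$, so it uses none of these dimensions. The final set is thus a solution that contains all others.

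It remains to consider $2\le\ell<\infty$. It is NP-hard to decide whether the vertices of an $n$-vertex graph $Y$ can be partitioned into at most $\ell$ parts with at least $k'$ crossing edges. This is Max Cut for $\ell=2$, and it includes $\ell$-colorability for $\ell\ge3$ [13]. Create one dimension for every pair of vertices and $n^2$ further dimensions for every edge of $Y$. Set $k:=k'n^2$.

Given a partition with at least $k'$ crossing edges, the dimensions of all crossing pairs form a solution. Conversely, a solution $K$ uses only dimensions of pairs that cross the partition of $G_K$ into cliques. If $k''$ edges of $Y$ cross this partition, then $k'n^2\le|K|<(k''+1)n^2$, and so $k''\ge k'$. □

The intersection graphs of a fixed family of nonempty sets, with repetitions allowed, form a hereditary duplication-closed class. This gives the following.

**Corollary 9.** *Let $\Pi$ be a proper class of intersection graphs that contains $P_3$. Then both $\Pi$-Completion and $L_\infty$-Hidden $\Pi$ Graph are NP-hard.*

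This covers classical cases such as chordal and interval graphs. It applies equally to disk graphs, unit disk graphs, string graphs, and intersection graphs of balls or boxes in any fixed dimension.

## 4 Outlook

The proof of Proposition 3 compares several optimal values, so it gives a Turing reduction. It would be interesting to know whether a many-one reduction exists for every class in Theorem 1. The gap in that proof is also small compared with the number of vertex pairs. We leave open whether the method can give the additive inapproximability that Alon, Shapira, and Sudakov [3] obtained for their classes.

For feature selection, the remaining hereditary targets are not duplication-closed and have a complement class that is not dense. Some of them are tractable. For example, the repair algorithm in the proof of Theorem 8 also works for diamond-free graphs, since a diamond has only one missing edge. Classifying these targets, and determining the parameterized complexity of the hard cases with respect to the number of discarded dimensions, are natural next steps.
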